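# A One-Switch Proof of the Regret Bound for Model-based Planning with Parameterized Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bound of Zhang, Fu, Miao and Konidaris (2024) for planning with a learned model in a Lipschitz Parameterized Action Markov Decision Process (PAMDP). The proof compares the true and learned models at a single, suitably chosen input. One triangle inequality then accounts for every source of error, and one summation over time finishes the argument. We obtain the full theorem, including all six minima of Lipschitz constants, with an explicit constant and a weaker contraction condition.

## 1 Introduction

In a PAMDP (Masson et al., 2016), an action consists of a discrete choice and a continuous parameter attached to it. An agent that plans with a learned model can therefore go wrong in its model, in its discrete choices, and in its parameters. Zhang et al. (2024) introduced the planning algorithm DLPA for this setting. Their main theorem (Theorem 5.2 in their paper) bounds the combined effect of these errors on a rollout. Each Lipschitz constant in the bound is the smaller of the constants of the true and learned models.

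The original proof has two stages. The first bounds the $n$-step prediction error, using Wasserstein duality, a composition lemma and four separately unrolled recursions. The second decomposes the reward error and estimates a double sum. Both stages are then repeated with the two models exchanged, in order to introduce the minima.

We replace this with one elementary inequality. Our contributions are: 1. We show that a single switch between the two models yields all the minima at once, for transitions and rewards alike. 2. We deduce the theorem by summing a one-step estimate, with no $n$-step prediction bound, no duality and no second pass. 3. We identify the constant hidden in the original $\mathcal O(\cdot)$ and show that it is sharp for undiscounted returns.

## 2 Background

### 2.1 Parameterized Action Markov Decision Processes

Let the state space $(S,d_S)$ be a complete separable metric space, and let $\mathcal P(S)$ be the set of distributions on $S$ with finite first moment. The Wasserstein metric on $\mathcal P(S)$ is

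$$W(\mu,\nu)=\inf \mathbb E\, d_S(X,Y),$$

where the infimum is over all couplings, that is, joint distributions with $X\sim\mu$ and $Y\sim\nu$.

Discrete actions lie in $\{1,\dots,K\}$, with metric $d_K(k,k')=\mathbb 1(k\ne k')$. As in Zhang et al. (2024), the continuous part of an action is a distribution $\omega$ over parameters. We write $(\Omega,d_Z)$ for the space of these distributions. They take $d_Z$ to be a Wasserstein metric, and our upper bound holds for any metric. A PAMDP has a discount factor $\gamma\in(0,1]$ and transition and reward functions

$$T:S\times\{1,\dots,K\}\times\Omega\to\mathcal P(S),\qquad R:S\times\{1,\dots,K\}\times\Omega\to\mathbb R .$$

A learned model is another such pair $(\hat T,\hat R)$.

### 2.2 Plans and Rollouts

A plan of horizon $H$ specifies, at each step $t$, a discrete action $k_t$ and a parameter distribution $\omega_t(\cdot|k)$ for every $k$. The action taken is $a_t=(k_t,\omega_t(\cdot|k_t))$. We use this notation for the optimal plan, and $\hat a_t=(\hat k_t,\hat\omega_t(\cdot|\hat k_t))$ for the plan returned by DLPA.

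The trajectories $\tau^*$ and $\hat\tau$ start from the same distribution $q\in\mathcal P(S)$ and follow

$$s_{t+1}\sim T(s_t,a_t),\quad r_t=R(s_t,a_t),\qquad \hat s_{t+1}\sim\hat T(\hat s_t,\hat a_t),\quad \hat r_t=\hat R(\hat s_t,\hat a_t).$$

Their returns are $\mathcal J_{\tau^*}=\mathbb E\sum_{t=1}^H\gamma^{t-1}r_t$ and $\mathcal J_{\hat\tau}=\mathbb E\sum_{t=1}^H\gamma^{t-1}\hat r_t$. Nothing below depends on how the two plans were found.

## 3 Related Work

The closest argument to ours, besides that of Zhang et al. (2024), is due to Asadi et al. (2018). They run the same actions in two Lipschitz models. They obtain the minimum of the two state constants by trying both orders of a triangle inequality, which is the one-coordinate case of our Lemma A.1. Rudolf and Schweizer (2018) prove related perturbation bounds for Markov chains. Recent Wasserstein simulation bounds (Dann et al., 2026; Zhu et al., 2026) evaluate one policy in two models, whereas here the actions differ as well. Wang et al. (2025) apply the theorem of Zhang et al. to another PAMDP algorithm. We are not aware of an earlier simplification of its proof.

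Our other tools are standard. Changing one coordinate at a time is the usual hybrid argument. Coupling two chains step by step underlies bisimulation metrics (Ferns et al., 2004; Calo et al., 2024). The optional induction in Appendix A.3 is modeled on the Lipschitz estimate for such metrics in Gelada et al. (2019). What we add is the choice of the point at which to switch models.

## 4 Comparing Rollouts with a Single Model Switch

**One switch.** At each step we must compare the true model at $(s,k,\omega)$ with the learned model at $(\hat s,\hat k,\hat\omega)$. We first change those coordinates in which the true model is smoother. We then switch to the learned model and change the remaining coordinates. The model error is paid once, and each coordinate is charged at the smaller of its two Lipschitz constants.

This choice also supplies a step that the original argument leaves out. Repeating a proof with the models exchanged gives a minimum of two sums, while the theorem asserts a sum of minima. The latter can be smaller, for example when $T$ is smoother in $k$ and $\hat T$ is smoother in $\omega$.

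**One sum.** We generate the two rollouts together, drawing each pair of next states from an optimal coupling. The regret is controlled by the discounted sum of the expected distances between them. Summing the one-step estimate gives a linear inequality for this sum, so we never need to solve for the individual distances.

## 5 Analysis

We now state the assumptions and the bound. The proofs are in the appendix. Write $d_T=W$ and $d_R(x,y)=|x-y|$ for the metrics on the outputs of the transition and reward functions.

**Definition 5.1.** A function $F\in\{T,R\}$ is $(L_F^S,L_F^K,L_F^Z)$-Lipschitz if, for all values of the arguments,

$$
\begin{aligned}
d_F\big(F(s,k,\omega),F(s',k,\omega)\big)&\le L_F^S\,d_S(s,s'),\\
d_F\big(F(s,k,\omega),F(s,k',\omega)\big)&\le L_F^K\,d_K(k,k'),\\
d_F\big(F(s,k,\omega),F(s,k,\omega')\big)&\le L_F^Z\,d_Z(\omega,\omega').
\end{aligned}
$$

The constants of $\hat F$ are defined in the same way, and $L_{\bar F}^X=\min\{L_F^X,L_{\hat F}^X\}$ for $X\in\{S,K,Z\}$. We call $\hat F$ $\epsilon_F$-accurate if $d_F(F(x),\hat F(x))\le\epsilon_F$ at every input $x$.

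The two plans are compared through $m=\sum_{t=1}^H\mathbb 1(k_t\ne\hat k_t)$ and two parameter errors. Zhang et al. write these errors without a time index and use them as bounds at every step. Accordingly, let $\Delta_{k,\hat k}$ and $\Delta_{\omega,\hat\omega}$ be any numbers such that, for all $t$,

$$d_Z\big(\omega_t(\cdot|k_t),\omega_t(\cdot|\hat k_t)\big)\le\Delta_{k,\hat k},\qquad d_Z\big(\omega_t(\cdot|\hat k_t),\hat\omega_t(\cdot|\hat k_t)\big)\le\Delta_{\omega,\hat\omega}.$$

**Theorem 5.2.** *Let $T,R,\hat T,\hat R$ be Lipschitz, let $\hat T$ be $\epsilon_T$-accurate, and let $\hat R$ be $\epsilon_R$-accurate. Suppose $\gamma L_{\bar T}^S<1$. Then $\tau^*$ and $\hat\tau$ can be coupled so that*

$$
\begin{aligned}
\mathbb E\sum_{t=1}^H\gamma^{t-1}|r_t-\hat r_t|\le{}&\big(L_{\bar R}^K+C L_{\bar R}^SL_{\bar T}^K\big)m\\
&+H\Big(\epsilon_R+CL_{\bar R}^S\epsilon_T+\big(L_{\bar R}^Z+CL_{\bar R}^SL_{\bar T}^Z\big)\big(\tfrac mH\Delta_{k,\hat k}+\Delta_{\omega,\hat\omega}\big)\Big),
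\end{aligned}\tag{1}
$$

*where $C=\gamma/(1-\gamma L_{\bar T}^S)$. Consequently, the same bound holds for $\sum_{t=1}^H\gamma^{t-1}|\mathbb E r_t-\mathbb E\hat r_t|$ and for $|\mathcal J_{\tau^*}-\mathcal J_{\hat\tau}|$.*

This contains the theorem of Zhang et al. Their hypothesis $L_{\bar T}^S<1$ implies ours, and the right side of (1) is at most $\max\{1,C\}$ times the expression inside their $\mathcal O(\cdot)$. Their regret is the discounted sum of absolute reward differences. When states are random, one may average the rewards before taking absolute values, or average afterwards along coupled trajectories. Theorem 5.2 covers both readings.

The next result shows that the hidden constant must depend on $L_{\bar T}^S$, and that no coefficient in (1) can be lowered when $\gamma=1$.

**Proposition 5.3.** *Let $\gamma=1$. Fix nonnegative values of $\epsilon_T,\epsilon_R,\Delta_{k,\hat k},\Delta_{\omega,\hat\omega}$ and of the six constants $L_{\bar F}^X$, with $L_{\bar T}^S<1$. For all $0\le m\le H$, there is an instance in which $\mathcal J_{\tau^*}-\mathcal J_{\hat\tau}$ differs from the right side of (1) by at most a constant independent of $H$ and $m$.*

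## 6 Conclusion

The regret bound for DLPA follows from one triangle inequality and one summation, once the models are switched at the right point. The argument treats rewards and transitions in the same way. It also applies to actions with any finite number of components, each charged at the smaller of its true and learned Lipschitz constants.

## A Proofs and Further Results

Section A.1 is the complete proof of the main theorem. It does not use the sections after it.

### A.1 Proof of the main theorem

**Lemma A.1 (One switch).** *Let $F,\hat F$ map a finite product of metric spaces $\prod_i(X_i,d_i)$ into a metric space $(Y,d)$. Suppose they are respectively $L_i$- and $\hat L_i$-Lipschitz in coordinate $i$, and that $d(F(u),\hat F(u))\le\epsilon$ for all $u$. Then, for all $x,\hat x$,*

$$d\big(F(x),\hat F(\hat x)\big)\le\epsilon+\sum_i\min\{L_i,\hat L_i\}\,d_i(x_i,\hat x_i).$$

*Proof.* Let $u_i=\hat x_i$ if $L_i\le\hat L_i$, and $u_i=x_i$ otherwise. Changing one coordinate at a time,

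$$
\begin{aligned}
d\big(F(x),\hat F(\hat x)\big)&\le d\big(F(x),F(u)\big)+d\big(F(u),\hat F(u)\big)+d\big(\hat F(u),\hat F(\hat x)\big)\\
&\le\sum_{i:\,L_i\le\hat L_i}L_i\,d_i(x_i,\hat x_i)+\epsilon+\sum_{i:\,L_i>\hat L_i}\hat L_i\,d_i(x_i,\hat x_i).\qquad\square
\end{aligned}
$$

We cite one standard fact, only to ensure that the coupled rollouts are well defined. If two distributions in $\mathcal P(S)$ depend measurably on a parameter, then a coupling attaining $W$ exists and can be chosen measurably in that parameter (Villani, 2009, Corollary 5.22). It applies here because $T$ and $\hat T$ are continuous in the state.

*Proof of Theorem 5.2.* Let $m_t=\mathbb 1(k_t\neq\hat k_t)$. By the triangle inequality through $\omega_t(\cdot|\hat k_t)$, the parameter distributions in $a_t$ and $\hat a_t$ are at distance at most $m_t\Delta_{k,\hat k}+\Delta_{\omega,\hat\omega}$. So for $F\in\{T,R\}$ and all $s,\hat s$, Lemma A.1 gives

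$$d_F\big(F(s,a_t),\hat F(\hat s,\hat a_t)\big)\le L_{\bar F}^S\,d_S(s,\hat s)+e_t^F,\tag{2}$$

where $e_t^F=\epsilon_F+L_{\bar F}^Km_t+L_{\bar F}^Z(m_t\Delta_{k,\hat k}+\Delta_{\omega,\hat\omega})$. These errors add up to

$$\mathcal E_F:=\sum_{t=1}^He_t^F=H\epsilon_F+L_{\bar F}^Km+L_{\bar F}^Z\big(m\Delta_{k,\hat k}+H\Delta_{\omega,\hat\omega}\big).$$

Take $s_1=\hat s_1\sim q$. Given the past, draw $(s_{t+1},\hat s_{t+1})$ from an optimal coupling of $T(s_t,a_t)$ and $\hat T(\hat s_t,\hat a_t)$. Each trajectory then has its prescribed distribution. Let $D_t=\mathbb E\,d_S(s_t,\hat s_t)$. Taking expectations in (2),

$$D_{t+1}\le L_{\bar T}^SD_t+e_t^T,\qquad \mathbb E|r_t-\hat r_t|\le L_{\bar R}^SD_t+e_t^R.\tag{3}$$

Since $D_1=0$, the first inequality shows that $D=\sum_{t=1}^H\gamma^{t-1}D_t$ is finite and satisfies

$$D=\sum_{t=1}^{H-1}\gamma^{t}D_{t+1}\le\gamma L_{\bar T}^S\,D+\gamma\,\mathcal E_T .$$

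Thus $D\le C\mathcal E_T$, and the second inequality gives

$$\mathbb E\sum_{t=1}^H\gamma^{t-1}|r_t-\hat r_t|\le\mathcal E_R+L_{\bar R}^SD\le\mathcal E_R+CL_{\bar R}^S\,\mathcal E_T .$$

The last expression is the right side of (1). The two consequences follow from $|\mathbb Er_t-\mathbb E\hat r_t|\le\mathbb E|r_t-\hat r_t|$ and the triangle inequality. $\square$

### A.2 Sharpness

*Proof of Proposition 5.3.* Take $S=\mathbb R$, initial state $0$, $K=2$, and parameters in $[0,\Delta_{k,\hat k}+\Delta_{\omega,\hat\omega}]$, with $d_Z$ the Wasserstein metric. Identify a deterministic transition with its next state. For $F\in\{T,R\}$, set

$$F(s,k,\omega)=L_{\bar F}^S\,s-L_{\bar F}^K(k-1)-L_{\bar F}^Z\,\mathbb E_{z\sim\omega}[z],\qquad \hat F=F-\epsilon_F.$$

These functions satisfy Definition 5.1 with the prescribed constants.

Let $\omega_t(\cdot|k)$ be the point mass at $(k-1)\Delta_{k,\hat k}$, and let $\hat\omega_t(\cdot|k)$ be its shift by $\Delta_{\omega,\hat\omega}$. Choosing $k_t=1$ at every step is optimal, because both functions are nondecreasing in $s$ and nonincreasing in $k$ and in the mean parameter. Let $\hat k_t=2$ at exactly $m$ steps.

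By induction, $s_t\ge\hat s_t$ and $r_t\ge\hat r_t$, and both parts of (3) are equalities. Summing them over $t\le H$ gives

$$\mathcal J_{\tau^*}-\mathcal J_{\hat\tau}=\mathcal E_R+CL_{\bar R}^S\big(\mathcal E_T-D_{H+1}\big).$$

Finally, $0\le D_{H+1}\le C\max_te_t^T$, which is bounded independently of $H$ and $m$. $\square$

### A.3 Expected rewards without optimal couplings

The two consequences in Theorem 5.2 do not need even the cited measurability fact. They follow from (2) and the definition of $W$.

Let $\sigma_t\in\{-1,1\}$ satisfy $\sigma_t(\mathbb Er_t-\mathbb E\hat r_t)=|\mathbb Er_t-\mathbb E\hat r_t|$. Set $V_{H+1}=0$ and

$$V_t(s)=\sigma_tR(s,a_t)+\gamma\,\mathbb E_{s'\sim T(s,a_t)}V_{t+1}(s').$$

Define $\hat V_t$ from $\hat R,\hat T,\hat a_t$ in the same way, with the same signs. By backward induction these functions are Lipschitz, so the expectations exist. Let $c=L_{\bar R}^S/(1-\gamma L_{\bar T}^S)$ and $b_t=\sum_{j=t}^H(e_j^R+\gamma c\,e_j^T)$. We claim that

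$$V_t(s)-\hat V_t(\hat s)\le c\,d_S(s,\hat s)+b_t\qquad\text{for all }s,\hat s.$$

This is clear at $t=H+1$. Given the claim at $t+1$, integrate it against any coupling of $T(s,a_t)$ and $\hat T(\hat s,\hat a_t)$, and take the infimum over couplings. By (2) and the identity $L_{\bar R}^S+\gamma cL_{\bar T}^S=c$,

$$
\begin{aligned}
V_t(s)-\hat V_t(\hat s)&\le L_{\bar R}^S\,d_S(s,\hat s)+e_t^R+\gamma c\big(L_{\bar T}^S\,d_S(s,\hat s)+e_t^T\big)+\gamma b_{t+1}\\
&\le c\,d_S(s,\hat s)+b_t .
\end{aligned}
$$

Now set $t=1$ and $\hat s=s$, and average over $s\sim q$. This gives

$$\sum_{t=1}^H\gamma^{t-1}|\mathbb Er_t-\mathbb E\hat r_t|\le b_1=\mathcal E_R+CL_{\bar R}^S\,\mathcal E_T.\qquad\square$$
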